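# Online Private Clustering Pays for the Stream Length Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the additive error of differentially private (DP) online $k$-means and $k$-median must depend on the stream length $n$. Existing algorithms multiply the offline error by at least $\mathrm{polylog}(n)$. We show that the dependence is additive. For $\varepsilon$-DP, a constant approximation ratio and dimension $d\ge\log k$, the optimal error is
$$\Theta\big((kd+\log n)/\varepsilon\big),$$
with no hidden logarithms. The algorithm runs in polynomial time and releases an insertion-only semi-coreset stream, so it also yields consistent clustering.

The answer is different for *prefix-approximations*, through which Cohen et al. build their semi-coreset stream. For these the optimal error is $\Theta(k(d+\log n)/\varepsilon)$, because the stream length must be paid for once per center.

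## 1 Introduction

Differential privacy [DMNS06] limits what a computation reveals about any single input point. We study it for the *$(k,p)$-clustering objective*. Given a multiset $X$ in a Euclidean ball of diameter one, the task is to find $k$ centers $C$ minimizing $\mathrm{cost}_X(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$. The exponent $p\ge1$ is a fixed constant, with $p=1$ for $k$-median and $p=2$ for $k$-means. In the online model, the points arrive over $n$ steps and centers are released after each step. A private algorithm is measured by its approximation ratio and its additive error.

**DP Online Clustering.** The first algorithms with a constant ratio are due to Epasto, Mukherjee and Zhong [EMZ23] and Dupré la Tour, Henzinger and Saulpic [DHS24]. Cohen et al. [C+26] turn the input into a private insertion-only stream, each prefix of which is a *semi-coreset* of the input so far. Post-processing this stream gives a *consistent* clustering [LV17], meaning one whose centers rarely change. Their main tool is a private *prefix-approximation*: a small, growing set of centers to which each point can be cheaply assigned on arrival.

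Most recently, Andersson, Aryanfard, Chaturvedi and Henzinger [AACH26] obtained pure-DP error $(kd/\varepsilon)\cdot\mathrm{polylog}(nkd)$, even with deletions. This is within polylogarithmic factors of the offline lower bound $\Omega(kd/\varepsilon)$ [NCX21].

**The Price of Time.** Privately noticing that something has happened, at one of $n$ possible times, takes about $(\log n)/\varepsilon$ data points [DNPR10, CLNSS24]. A clustering algorithm may have to notice $k$ clusters, each appearing at its own unknown time. Does it pay this price once, or once per cluster?

### 1.1 Our Contributions

For clustering and for semi-coreset streams, the price is paid once. In the informal statements, $n$ is sufficiently large and $n\ge(kd/\varepsilon)^2$.

**Theorem 1** (Informal version of Corollary 10 and Theorem 12). *Let $d\ge\log k$. There is a polynomial-time $\varepsilon$-DP online $(k,p)$-clustering algorithm that, with high probability, has a constant ratio and additive error $O((kd+\log n)/\varepsilon)$ at all steps. It makes $k\cdot\mathrm{polylog}(nd)$ center changes. Every $\varepsilon$-DP online algorithm with a constant ratio has error $\Omega((kd+\log n)/\varepsilon)$.*

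Thus online clustering has the same error as offline clustering, up to a constant factor, on streams of length up to $2^{O(kd)}$. Table 1 compares the bounds, including those for approximate DP.

| Reference | Error, pure DP | Error, approximate DP | Consistency |
|---|---|---|---|
| [C+26] | $k^3d\cdot\mathrm{polylog}$ | $k^{2.5}\sqrt d\cdot\mathrm{polylog}$ | $k\cdot\mathrm{polylog}$ |
| [AACH26] | $kd\cdot\mathrm{polylog}$ | $k\sqrt{d\log(1/\delta)}\cdot\mathrm{polylog}$ | — |
| This paper | $kd+\log n$ | $k\sqrt{d\log(1/\delta)}+\log n$ | $k\cdot\mathrm{polylog}$ |
| Lower bound | $kd+\log n$ | $\tilde\Omega(k\sqrt d)$ [PTU24] $+\log n$ | |

*Table 1: Bounds for a constant ratio, constant $\varepsilon$, $d\ge\log k$ and $\delta\le1/n^2$. Every polylog includes powers of $\log n$. The earlier algorithms have other advantages: both are faster than ours, [C+26] uses sublinear space, and [AACH26] supports deletions.*

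For prefix-approximations, the price is paid $k$ times.

**Theorem 2** (Informal version of Theorems 11 and 12). *Let $d\ge\log(k\log n)$. The optimal additive error of an $\varepsilon$-DP prefix-approximation with a constant ratio and size $(k\log n)^{O(1)}$ is $\Theta(k(d+\log n)/\varepsilon)$. The term $k\log n/\varepsilon$ is necessary even under approximate DP.*

For example, take $k=\log n$ and $d=\Theta(\log\log n)$. A semi-coreset stream can then have error $O(\log n\log\log n/\varepsilon)$, whereas a prefix-approximation needs $\Omega(\log^2n/\varepsilon)$. So Theorem 1 cannot be reached by improving the prefix-approximation in the reduction of [C+26].

### 1.2 Technical Overview

**A Sieve That Pays Once per Center.** As in Meyerson's sketch [Mey01] and its private version [C+26], we treat a point according to its distance from the centers opened so far. A point at distance about $r$ joins a pool for scale $r$. When a small region of the pool holds enough points, we remove them and open a center there.

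We find such regions by running many noisy threshold tests. A point pays in privacy only for the test that removes it. This accounting idea is from Kaplan, Mansour and Stemmer [KMS21], and we use the pure-DP form of Ghazi et al. [GKKMS24]. Over $T$ steps, the resulting *sieve* has error $O(k(d+\log T)/\varepsilon)$.

**Shortening the Stream.** For counting, Dwork et al. [DNRR15] use a private clock that ticks after every $\Theta(\log n)$ arrivals, so that empty steps are skipped. This alone does not help us, since every step may carry a point.

Our main idea is to first run a sieve that works only at scales below $1/k^2$. At those scales a mistake is so cheap that we can afford $k\log n$ of them. This sieve handles every point close to one of its centers. The number of remaining points is only $\mathrm{poly}(k,\log n)$, unless the optimum is large enough to absorb the error. We pass these points through the clock to a second sieve, whose horizon is $T=\mathrm{poly}(k,d,\log n)$. Its error depends on $n$ through $k\log\log n$, which is $O(k\log k+\log n)$.

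Points wait for the clock before they are assigned. A prefix-approximation does not allow such waiting, which explains the gap between Theorems 1 and 2.

**Lower Bounds.** We adapt the interval-splitting argument of [CLNSS24] to hide $\Omega(\log n/\varepsilon)$ copies of a point. Against a prefix-approximation this can be repeated $k$ times, and the losses add up.

## 2 Preliminaries

Let $U=\mathcal B(0,1/2)\subset\mathbb R^d$. Logarithms are base two, and hidden constants may depend on $p$. We assume $k\le n$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2)$. For a failure probability $\gamma\in(0,1/2)$, put
$$\ell=\lceil\log(n/\gamma)\rceil .$$
A *stream* is a sequence $X=(x_1,\dots,x_n)$ over $U\cup\{\perp\}$, where $\perp$ means that no point arrives. We write $X_{\le t}$ for the multiset of points in the first $t$ steps. An output stream may contain several points per step. Accuracy is for streams fixed in advance. Real arithmetic and sampling from standard distributions take unit time.

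### 2.1 Online Clustering and Semi-Coresets

Let $\mathrm{opt}(A)$ be the optimal $k$-clustering cost of $A$, and let $\mathrm{opt}_t=\mathrm{opt}(X_{\le t})$. The optima of disjoint parts of $A$ sum to at most $\mathrm{opt}(A)$. We use the following notions as in [C+26].

- Sets $C_1,\dots,C_n$ of $k$ centers are an *$(\alpha,\beta)$-approximation* if $\mathrm{cost}_{X_{\le t}}(C_t)\le\alpha\,\mathrm{opt}_t+\beta$ for all $t$. They are *$m$-consistent* if $\sum_t|C_t\setminus C_{t-1}|\le m$.
- A stream $Y$ is an *$(\alpha,\beta)$-prefix-approximation* if $\sum_{t:x_t\ne\perp}\mathrm{dist}(x_t,Y_{\le t})^p\le\alpha\,\mathrm{opt}_n+\beta$. Its *size* is $|Y_{\le n}|$.
- A multiset $\tilde A$ is a *$(\kappa,\eta_1,\eta_2)$-semi-coreset* of $A$ [EMZ23] if every set $C$ of $k$ centers satisfies
$$\mathrm{cost}_A(C)/\kappa-\eta_1\mathrm{opt}(A)-\eta_2\le\mathrm{cost}_{\tilde A}(C)\le\kappa\,\mathrm{cost}_A(C)+\eta_2 .$$
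For streams, this must hold for every prefix.

Write $A\preceq_EB$ if $\mathrm{cost}_A(C)=O(\mathrm{cost}_B(C)+E)$ for every nonempty $C\subseteq U$. Write $A\approx_EB$ if this holds in both directions. These relations add over disjoint unions and can be chained a constant number of times. If $\tilde A\approx_{\mathrm{opt}(A)+\beta}A$, then $\tilde A$ is an $(O(1),O(1),O(\beta))$-semi-coreset of $A$.

To prove $A\preceq_EB$, it suffices to map all but $O(E)$ points of $A$ into $B$, using each point of $B$ at most $O(1)$ times, with the $p$th powers of the displacements summing to $O(E)$. This follows from $(a+b)^p\le2^{p-1}(a^p+b^p)$ and the unit diameter.

**Lemma 3** (Sampling; proof in Appendix A). *Keep each point of $X$ independently with probability $q$, and let $\hat X$ contain $1/q$ copies of each kept point. With probability $1-\gamma$, for all $t$,*
$$\hat X_{\le t}\approx_{\mathrm{opt}_t+(k+\ell)/q}X_{\le t}.$$

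We use two known non-private algorithms, only in §4.

**Theorem 4.** *For streams of at most $N$ points of $U$, there are polynomial-time online algorithms that output:*

- *(a) a $k\cdot\mathrm{polylog}(Nd)$-consistent $(O(1),O(1))$-approximation, with high probability ([FLNS21], in the form given in [C+26]);*
- *(b) a stream of size $k\cdot\mathrm{polylog}(N/\gamma)$ that is an $(O(1),O(1))$-prefix-approximation with probability $1-\gamma$ (Meyerson's sketch, repeated for each guess $1,2,4,\dots$ of the optimum [Mey01, COP03]).*

### 2.2 DP and Noisy Tests

Two streams are *neighbors* if one is obtained from the other by replacing one point with $\perp$. An online algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(X)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(X')\in\mathcal E]+\delta$$
for all neighbors $X,X'$ and all sets $\mathcal E$ of output sequences. The case $\delta=0$ is *pure* DP, or $\varepsilon$-DP.

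For a multiset $P$ and a positive integer $m$, the procedure $\mathrm{Test}(P,m)$ *fires* with probability $\min\{1,2^{|P|-2m}\}$. In particular, it always fires when $|P|\ge2m$. A firing with $|P|<m$ is a *misfire*. Each test misfires with probability at most $2^{-m}$.

## 3 Private Semi-Coreset Construction

**Theorem 5** (DP Online Semi-Coreset). *There is an online $(\varepsilon,\delta)$-DP algorithm, running in time $\mathrm{poly}(n,d,1/\varepsilon,1/\gamma)$, whose output is an $(O(1),O(1),\beta)$-semi-coreset of the input stream with probability $1-\gamma$, where*

- *$\beta=O\big((kd+k\log k+\log(n/\gamma))/\varepsilon\big)$ for pure DP;*
- *$\beta=O\big((k\sqrt{d\log(n/(\gamma\delta))}+k\log k+\log(n/\gamma))/\varepsilon\big)$ for approximate DP.*

### 3.1 The Sieve

The sieve has a horizon $T$ and a top radius $r_0\le1$. Its radii are $r_i=4^{-i}r_0$ for $0\le i\le I=\lceil\log_4T\rceil$. It also has positive integer thresholds $\lambda$ and $m_i\ge\lambda$.

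The sieve calls a *locator*, specified in §3.2. At each step and level, the locator offers a list of subsets of $U$, called *filters*. When a filter's test fires, the locator supplies a center.

> **Algorithm 1: Sieve**
>
> Start with no centers, $Y=\emptyset$, and empty pools $P_0,\dots,P_I$. At each step:
>
> 1. For each arriving point $x$, let $D_x=\mathrm{dist}(x,Y)$, which is $\infty$ if $Y=\emptyset$.
>    - If $D_x>r_I$, add $x$ to $P_i$ for the least $i$ with $D_x>r_i$.
>    - If $D_x\le r_0$, call $x$ *near* and add it to the queue $Q_y$ of its closest center $y$, breaking ties by age. Otherwise call $x$ *far*.
> 2. For each level $i$ and each offered filter $F$ in turn, run $\mathrm{Test}(P_i\cap F,m_i)$. If it fires:
>    - remove the *group* $G=P_i\cap F$ from $P_i$, and obtain a center $y$ from the locator;
>    - add $y$ to $Y$ with a new empty queue, and output $\lambda$ copies of $y$.
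> 3. For each $y\in Y$, run $\mathrm{Test}(Q_y,\lambda)$. If it fires, empty $Q_y$ and output $\lambda$ copies of $y$.

The locator is *correct* in a run if the following hold at every step and level.

- **(L1)** At the start of line 2, every nonempty subset of $P_i$ of diameter at most $r_i/100$ lies in some offered filter.
- **(L2)** The center supplied for a group of level $i$ is within $r_i/2$ of every point of the group.

If several points arrive in one step, we call all but the first of them *surplus*.

**Lemma 6** (Sieve Guarantee). *Consider the end of any step of a run with a correct locator. Let $A$ be the points received so far, $N\subseteq A$ the near points, and $W$ the output. Suppose there have been $\xi$ surplus points and $f$ misfires. Put $E=\sum_{x\in A}\min\{D_x,r_0\}^p$. Then:*

- *(a) $E=O\big(\mathrm{opt}(A)+k\sum_im_ir_i^p+\xi+1\big)$;*
- *(b) $W\preceq_{E+\lambda f}A$ and $N\preceq_{E+\xi}W$;*
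- *(c) $|A\setminus N|\le E/r_0^p$.*

*In particular, $W\approx_{E+\xi+\lambda f}A$ when $r_0=1$.*

*Proof.* Call $\min\{D_x,r_0\}^p$ the *charge* of $x$. Each far point has charge $r_0^p$, which proves (c).

**Proof of (a).** The surplus points have total charge at most $\xi$. The other points that enter no pool have total charge at most $Tr_I^p\le1$. A point that enters $P_i$ has charge at most $(4r_i)^p$.

Let $C^*$ be optimal for $A$. If $x$ enters $P_i$ and $\mathrm{dist}(x,C^*)>r_i/200$, its charge is at most $800^p\,\mathrm{dist}(x,C^*)^p$. It therefore suffices to show that, for each $c\in C^*$, at most $2m_i$ non-surplus points of $B=\mathcal B(c,r_i/200)$ ever enter $P_i$.

Suppose $|P_i\cap B|\ge2m_i$ at the start of line 2. By (L1), some filter contains all of $P_i\cap B$. Either an earlier group takes one of these points, or the test for that filter fires with certainty. In both cases a group of level $i$ meets $B$ in this step. Hence at most $2m_i$ non-surplus points of $B$ enter $P_i$ up to and including the first step in which such a group forms.

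By (L2), the center of that group is within $r_i/2+r_i/100\le r_i$ of every point of $B$. No later point of $B$ can enter $P_i$.

**Proof of (b).** A firing that is not a misfire removes at least $\lambda$ points from a pool or a queue. Map the $\lambda$ output copies to $\lambda$ of those points. The displacement to such a point $x$ is at most $\min\{D_x,r_0\}$: it equals $D_x\le r_0$ for a queue, and it is at most $r_i/2$ for a pool. Each input point is used at most twice, and $\lambda f$ copies are left unmapped. So $W\preceq_{E+\lambda f}A$.

Every queue has fewer than $2\lambda$ points at the end of a step. Each firing of $Q_y$ therefore removes at most $2\lambda$ non-surplus points. Suppose the $j$th non-surplus point to enter $Q_y$ arrives after $a$ firings of that queue. Then $j\le2\lambda(a+1)$, and $\lambda(a+1)$ copies of $y$ have already been output. Map this point to the $\lceil j/2\rceil$th copy of $y$. This proves $N\preceq_{E+\xi}W$. ∎

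### 3.2 Two Locators

The first locator runs in polynomial time in every dimension, but it needs thresholds of order at least $\ell$. It follows the hash-then-average approach of [NS18], with lattice lists as in [GKM20] and repeated clipping as in [BDKU20].

**Projection Locator.** Take $T=n$. Put $\sigma=d$ for pure DP and $\sigma=\sqrt{(d+\ell)\log(1/\delta)}$ for approximate DP. For a sufficiently large constant $c_0$, set
$$\lambda=\lceil c_0(\sigma+\ell)\rceil,\qquad m_i=\lceil16\lambda/\sqrt{r_i}\rceil .$$

At each step and level, put $r=r_i$ and $\rho=r/100$. Draw a fresh Johnson–Lindenstrauss matrix $\Pi$ with $d'=\Theta(\ell)$ rows. Let $L(x)$ be the set of points of the lattice $(\rho/\sqrt{d'})\mathbb Z^{d'}$ within distance $3\rho$ of $\Pi x$. Draw a fresh random function $h$ from the lattice to $[M]$, where $M=2^{\Theta(\ell)}$. The filters are
$$\{x\in U: j\in h(L(x))\},\qquad j\in[M].$$

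To find a center for $G$, start from $c=0$ and perform the following update twice, first with $R=1$ and then with $R=\sqrt r$:
$$(\tilde u,\tilde g)=\sum_{x\in G}\Big(\mathrm{clip}\Big(\frac{x-c}R\Big),\,1\Big)+\text{noise},\qquad c\leftarrow c+R\,\tilde u/\tilde g. \tag{1}$$
Here $\mathrm{clip}$ is projection onto the unit ball. The center is the projection of the final $c$ onto $U$.

The sum in (1) has $\ell_2$-sensitivity $\sqrt2$. For pure DP, the noise has density proportional to $e^{-\|z\|/3}$ on $\mathbb R^{d+1}$. For approximate DP, it is Gaussian with variance $\Theta(\log(1/\delta))$ per coordinate. In either case, each noisy sum is $(1/2,\delta)$-DP.

**Lemma 7** (Proof in Appendix A). *Suppose at most one point arrives per step. With probability $1-\gamma$, the projection locator is correct and no test misfires. In that case, at every step,*
$$E=O\big(\mathrm{opt}(A)+k(\sigma+\ell)\sqrt{r_0}+1\big).$$

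The second locator takes time exponential in $d$, but its thresholds depend only on $d$ and $T$.

**Net Locator.** Take $r_0=1$ and $m_i=\lambda=\lceil c_0(d+\log T)\rceil$. Fix a $1/4$-net $\mathcal N$ of $\mathcal B(0,4)$ of size $2^{O(d)}$. Let $Y$ be the set of centers at the start of the step. For each $y\in Y\cup\{0\}$ and $v\in\mathcal N$, let $z$ be the projection of $y+r_iv$ onto $U$. Offer the filter $U\cap\mathcal B(z,r_i/2)$ at level $i$, with center $z$. The sieve halts if $|Y|$ ever exceeds $2T$.

**Lemma 8.** *Suppose $T\ge\ell$ and at most $T$ points arrive, of which at most $\ell$ are surplus. With probability $1-2^{-\ell}$, the sieve with the net locator satisfies, at every step,*
$$W\approx_{\mathrm{opt}(A)+k(d+\log T)+\ell}A .$$

*Proof.* Every point of $P_i$ is within $4r_i$ of $Y\cup\{0\}$, and hence within $r_i/4$ of some $z$. This gives (L1). Property (L2) holds by construction.

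There are at most $T^{O(1)}2^{O(d)}\le2^{\lambda/2}$ tests. Given the past, each misfires with probability at most $2^{-\lambda}$. A union bound over sets of $a$ tests gives $\Pr[f\ge a]\le2^{-\lambda a/2}$. Thus $\lambda f\le2\ell$ with probability $1-2^{-\ell}$.

On this event $f\le T$. The groups that are not misfires are nonempty and disjoint, so $|Y|\le T+f\le2T$ and the sieve does not halt. Now apply Lemma 6, using $\sum_im_ir_i^p=O(\lambda)$. ∎

### 3.3 Shortening the Stream

Set
$$q=\frac1{\lceil50/\varepsilon\rceil},\qquad b=kd+k\log k+\ell,\qquad H=\lceil k^{2p}b\rceil,\qquad K=4\ell^2H .$$

> **Algorithm 2: Private Semi-Coreset**
>
> Keep each input point with probability $q$, and otherwise replace it with $\perp$. Release $1/q$ copies of every point output by any sieve below.
>
> **If $d\ge\ell$:** feed the sampled stream to a sieve with the projection locator and $r_0=1$.
>
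> **If $d<\ell$:** use the pure-DP noise, and do the following at each step.
>
> 1. Feed the sampled entry to the *fine sieve*, which has the projection locator and $r_0=1/k^2$. If the entry is a far point, also put it in a *buffer*.
> 2. Run $\mathrm{Test}(\text{buffer},\ell)$. If it fires, empty the buffer into a *batch* and go to line 3. Otherwise the step ends.
> 3. Give each point of the batch an independent uniform *slot* in $[K]$. Advance the *coarse sieve* by $K$ of its own steps, giving it the points of slot $j$ in the $j$th step.
>
> The coarse sieve has the net locator and horizon $T=HK$. It is restarted from scratch after every $H$ batches.

The slots are random so that adding one point does not shift the arrival steps of the others.

**Lemma 9** (Privacy). *Each branch of Algorithm 2 is $(\varepsilon,\delta)$-DP, whatever the value of $d$.*

*Proof.* Consider neighboring streams that differ in a point $x^*$. Fix the sampling coins of all other points. Also fix the matrices $\Pi$, the functions $h$, and a slot for every stream position.

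The *transcript* lists all test outcomes and all noisy sums (1). It determines the output and the next operation to be performed. Moreover, whether a point belongs to a given pool, queue or buffer depends only on that point and the transcript so far. For a fixed transcript, each tested multiset is therefore the same with and without $x^*$, apart from $x^*$ itself.

We compare three laws of the transcript:

- $\mu$, where $x^*$ is absent;
- $\mu^+$, where $x^*$ is kept;
- $\nu$, where $x^*$ takes part in the tests but is omitted from the sums (1).

Adding a point to a test cannot raise the probability that it does not fire. It at most doubles the probability that it fires. If a test containing $x^*$ fires, then $x^*$ leaves the tested container for good. The point enters at most four containers: a fine pool, a fine queue or the buffer, a coarse pool, and a coarse queue. In the first branch it enters at most two. Multiplying the conditional probabilities along a transcript gives $\nu\le16\mu$.

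The processes $\mu^+$ and $\nu$ differ only in the two noisy sums for the group that contains $x^*$, if there is one. By composition, every event $\mathcal E$ satisfies
$$\mu^+(\mathcal E)\le e\,\nu(\mathcal E)+2\delta\le44\,\mu(\mathcal E)+2\delta .$$
On the stream containing $x^*$, the transcript has law $\mu'=(1-q)\mu+q\mu^+$. Hence
$$(1-q)\mu(\mathcal E)\le\mu'(\mathcal E)\le(1+44q)\mu(\mathcal E)+2q\delta .$$
Since $q\le\varepsilon/50$, both DP inequalities follow. This last step is the subsampling argument of [GKKMS24]. ∎

### 3.4 Putting Things Together: Proof of Theorem 5

Privacy is Lemma 9. The running time is polynomial because $2^{O(\ell)}=\mathrm{poly}(n/\gamma)$ and the net locator is used only when $d<\ell$. We prove accuracy with probability $1-O(\gamma)$, which suffices after rescaling $\gamma$.

Let $S_t$ be the sampled points up to step $t$. Let $W_t$ be the combined output of all sieves up to step $t$, before it is copied $1/q$ times. We claim that, for all $t$,
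$$W_t\approx_{\mathrm{opt}(S_t)+b'}S_t,\qquad\text{where } b'=\begin{cases}k(\sigma+\ell)&\text{if }d\ge\ell,\\ b&\text{if }d<\ell.\end{cases} \tag{2}$$

The theorem follows from (2). Indeed, Lemma 3 gives $\mathrm{opt}(S_t)/q=O(\mathrm{opt}_t+(k+\ell)/q)$. Scaling (2) by $1/q$ and chaining it with Lemma 3 yields a semi-coreset with $\beta=O(b'/\varepsilon)$. This is the stated pure-DP bound. For approximate DP, use $\min\{d,\ell\}\le\sqrt{d\ell}$.

When $d\ge\ell$, claim (2) follows from Lemmas 6 and 7. Assume from now on that $d<\ell$.

**The fine sieve.** Let $N_t$ and $F_t$ be its near and far points, $W^0_t$ its output, and $E_t$ its total charge. Since $k\sqrt{r_0}=1$ and $\sigma=d<\ell$, Lemmas 6 and 7 give
$$E_t=O(\mathrm{opt}(S_t)+\ell),\qquad W^0_t\preceq_{E_t}S_t,\qquad N_t\preceq_{E_t}W^0_t,\qquad|F_t|\le k^{2p}E_t. \tag{3}$$

**The buffer.** The buffer never holds more than $2\ell$ points. With probability $1-n2^{-\ell}\ge1-\gamma$, its test never misfires. Every batch is then nonempty.

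**One run of the coarse sieve.** A run receives at most $2\ell H\le T$ points. Given the earlier slots, a point is surplus with probability at most $2\ell/K$. The probability that a run has more than $\ell$ surplus points is therefore at most
$$\binom{2\ell H}{\ell+1}\Big(\frac{2\ell}K\Big)^{\ell+1}\le\frac1{(\ell+1)!}\le2^{-\ell}.$$
There are at most $n$ runs, so the conclusion of Lemma 8 holds for all of them with probability $1-2\gamma$.

We have $\log T=O(\log k+\log b)$. Also,
$$k\log b=k\log k+k\log(b/k)\le k\log k+b .$$
Thus $k(d+\log T)+\ell=O(b)$. Writing $F^j_t$ and $W^j_t$ for the input and output of run $j$ up to step $t$, we get
$$W^j_t\approx_{\mathrm{opt}(F^j_t)+b}F^j_t. \tag{4}$$

**All runs together.** Suppose $J$ runs have started by step $t$. Each completed run consumed $H$ nonempty batches. By (3), $(J-1)H\le|F_t|\le k^{2p}E_t$, and so $Jb\le b+E_t$. We also have $\sum_j\mathrm{opt}(F_t^j)\le\mathrm{opt}(S_t)$. The error terms in (4) therefore sum to $O(\mathrm{opt}(S_t)+b)$.

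Finally, $S_t$ is the disjoint union of $N_t$, the sets $F^j_t$, and at most $2\ell$ buffered points. The output $W_t$ is the union of $W^0_t$ and the sets $W^j_t$. Adding (3) and (4) proves both directions of (2). ∎

## 4 From DP Semi-Coreset to Consistent Clustering and Prefix-Approximation

The first consequence uses the post-processing reduction of [C+26].

**Corollary 10.** *There is a polynomial-time $(\varepsilon,\delta)$-DP online algorithm whose output is, with high probability, a $k\cdot\mathrm{polylog}(nd)$-consistent $(O(1),O(\beta))$-approximation. Here $\beta$ is as in Theorem 5 with $\gamma=1/\mathrm{poly}(n)$.*

*Proof.* We may assume $\beta\le n$, since otherwise any fixed centers suffice. The output $\tilde X$ of Algorithm 2 then has $\mathrm{poly}(nd)$ points. Run the algorithm of Theorem 4(a) on it, which preserves privacy.

The upper semi-coreset inequality gives $\mathrm{opt}(\tilde X_{\le t})=O(\mathrm{opt}_t+\beta)$. The centers $C_t$ thus have cost $O(\mathrm{opt}_t+\beta)$ on $\tilde X_{\le t}$. The lower inequality transfers this bound to $X_{\le t}$. ∎

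A single sieve does not make points wait, so it also yields a prefix-approximation.

**Theorem 11** (DP Prefix-Approximation). *There is a polynomial-time $\varepsilon$-DP online algorithm whose output has size $k\cdot\mathrm{polylog}(n/\gamma)$ and is an $(O(1),O(k(d+\ell)/\varepsilon))$-prefix-approximation with probability $1-\gamma$.*

*Proof.* Run the first branch of Algorithm 2 with pure-DP noise, regardless of $d$. Feed the first $2n$ points of the sieve's output $W$ to the algorithm of Theorem 4(b), and release its output $Y'$. This is private by Lemma 9. If no test misfires, then $|W|\le2n$ and all of $W$ is used.

Let $Z_t$ be the sampling coin at step $t$. Put $a_t=\min\{1,\mathrm{dist}(x_t,Y'_{\le t-1})\}^p$, with $a_t=0$ if $x_t=\perp$. The sampled far points contribute at most $E$ to $\sum_ta_tZ_t$.

The proof of Lemma 6(b) maps each near point to a copy of its center that was output at an earlier step. It uses each copy at most twice. Since $Y'$ only grows, Theorem 4(b) and Lemmas 6 and 7 give
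$$\sum_ta_tZ_t=O(E+\mathrm{opt}(W)+1)=O(\mathrm{opt}(S_n)+k(d+\ell)).$$

The value $a_t$ is determined before $Z_t$ is drawn. By inequality (5) in Appendix A and by Lemma 3,
$$\sum_ta_t=O(\mathrm{opt}_n+k(d+\ell)/q).$$
We also release the origin at the first step, so that all distances are at most one. The total failure probability is $O(\gamma)$, and we rescale $\gamma$. ∎

## 5 Lower Bounds

**Theorem 12.** *Let $n\ge(kd/\varepsilon)^2$ be sufficiently large, and let $\delta\le\varepsilon/(100\log n)$. Consider an $(\varepsilon,\delta)$-DP online algorithm that succeeds with probability at least $0.9$ on every stream.*

- *(a) If it outputs an $(\alpha,\beta)$-approximation with $\alpha=O(1)$, and $k\le2^{O(d)}$, then $\beta=\Omega(\log n/\varepsilon)$.*
- *(b) If it outputs an $(\alpha,\beta)$-prefix-approximation for some finite $\alpha$, and its output always has size at most $B\le2^{O(d)}$, then $\beta=\Omega(k\log n/\varepsilon)$.*
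- *(c) If $\delta=0$, then also $\beta=\Omega(kd/\varepsilon)$ in both cases.*

The bounds for clustering apply to semi-coreset streams too, since one can cluster every output prefix optimally. Part (c) is a standard packing argument, known for clustering [NCX21]. Parts (a) and (b) rest on the next lemma, which adapts the argument of [CLNSS24].

A *stopping time* is a random time $\tau$ such that the first $t$ outputs determine whether $\tau=t$.

**Lemma 13** (Hiding a Point). *Let $\tau$ be a stopping time for an $(\varepsilon,\delta)$-DP online algorithm. Suppose a stream equals $\perp$ on an interval $J_0$, and $\Pr[\tau\le\max J_0]\le\eta$ on this stream. Put $g=\lfloor1/\varepsilon\rfloor$ and $R=\lfloor\log_{16}(|J_0|/g)\rfloor$, and assume $R\ge1$.*

*For any $v\in U$, one can write $v$ in $Rg$ positions of $J_0$, the last being $t^*$, so that on the new stream*
$$\Pr[\tau\le t^*]\le2\eta+6Rg\delta .$$

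*Proof.* Choose an interval $I_0\subseteq J_0$ of length $16^Rg$. In round $j=1,\dots,R$, split $I_{j-1}$ into eight equal intervals. Let $J_j$ be the one least likely to contain $\tau$ on the current stream. Write $v$ in the first $g$ positions of $J_j$, and let $I_j$ be the second half of $J_j$. Then $I_j$ has length $16^{R-j}g$ and contains only $\perp$.

Let $\Pr_j$ refer to the stream after round $j$. Put $p_0=\eta$ and $p_j=\Pr_j[\tau\in J_j]$. Group privacy for $g$ points gives
$$p_j\le e\,(p_{j-1}/8+g\delta)\le p_{j-1}/2+3g\delta .$$
Because the algorithm is online, round $j$ does not affect the outputs before $J_j$. Therefore
$$\Pr\nolimits_j[\tau\le\max J_j]\le\Pr\nolimits_{j-1}[\tau\le\max J_{j-1}]+p_j .$$
It follows that $\Pr_R[\tau\le t^*]\le\sum_{j=0}^Rp_j\le2\eta+6Rg\delta$. ∎

*Proof of Theorem 12.* By a volume argument, for every $N$ there is a set $V\subset U$ of at least $N$ points with pairwise distances at least $s=\frac12N^{-1/d}$. We only use $N=2^{O(d)}$, so $s=\Omega(1)$. A center *hits* $v\in V$ if its distance from $v$ is less than $s/2$. Each center hits at most one point of $V$.

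Every interval to which we apply Lemma 13 has length at least $n/(2k)$. Hence $Rg=\Omega(\log n/\varepsilon)$ and $6Rg\delta\le0.015$.

**Proof of (a).** Take $v_0,\dots,v_k\in V$, and let $m=\lfloor(2/s)^p\beta\rfloor+1$. If $km>n/2$, then $m>\sqrt n/(2\varepsilon)$ and we are done. Otherwise, consider the stream with $m$ copies of each of $v_1,\dots,v_k$, followed by $\perp$.

Its optimum is zero. For $t>km$, an accurate $C_t$ must hit all of $v_1,\dots,v_k$, so it cannot hit $v_0$. Let $\tau$ be the first step after $km$ at which $C_t$ hits $v_0$. Then $\Pr[\tau\le n]\le0.1$.

Apply Lemma 13 with $v=v_0$ and $J_0=(km,n]$. On the new stream, $C_{t^*}$ misses $v_0$ with probability more than $0.7$. With positive probability it is also accurate. The centers $v_0,v_2,\dots,v_k$ show that $\mathrm{opt}_{t^*}\le m$. Hence
$$Rg\,(s/2)^p\le\alpha m+\beta=O(\beta+1),$$
which proves (a).

**Proof of (b).** Take $|V|\ge100B$. Start with the all-$\perp$ stream and $k$ consecutive intervals of length $\lfloor n/k\rfloor$. We fill the intervals in order.

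When we reach interval $i$, the output on the current stream hits at most $B$ points of $V$. So some $v_i\in V$ is hit with probability at most $0.01$. Apply Lemma 13 to interval $i$, with $v=v_i$ and with $\tau$ the first step at which the output hits $v_i$. Except with probability $0.035$, all $Rg$ new copies of $v_i$ arrive before it is hit. Filling later intervals does not change this probability.

By Markov's inequality, with probability at least $0.93$ this happens in at least half of the intervals. In that case
$$\sum_{t:x_t\ne\perp}\mathrm{dist}(x_t,Y_{\le t})^p\ge\frac k2\,Rg\,(s/2)^p .$$
The final stream has at most $k$ distinct points, so its optimum is zero. Thus $\beta$ is at least the right-hand side.

**Proof of (c).** For clustering, put $B=k$ and consider the last output $C_n$. For prefix-approximation, consider $Y_{\le n}$. Take $|V|\ge100Be^d$. Draw $v_1,\dots,v_k$ independently and uniformly from $V$, and insert $\lfloor d/\varepsilon\rfloor$ copies of each.

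If the copies of $v_i$ are replaced with $\perp$, the output is independent of $v_i$. It then hits $v_i$ with probability at most $B/|V|$. By group privacy, the true output hits $v_i$ with probability at most $0.01$. So with probability at least $0.98$, it misses at least half of the $v_i$. The optimum is zero, and hence $\beta\ge\frac k2\lfloor d/\varepsilon\rfloor(s/2)^p$. ∎

## 6 Conclusion and Open Questions

Under pure DP with $d\ge\log k$, the stream length adds $\Theta(\log n/\varepsilon)$ to the error of clustering and of semi-coreset streams. Assigning points on arrival to a small set of centers raises this term by a factor of $k$. Several questions remain.

- **Low Dimension:** When $d=o(\log k)$, Theorem 5 still holds, but we have no matching lower bound. Is the online error always within a constant factor of the offline error plus $(\log n)/\varepsilon$?
- **Approximate DP:** Our term $k\sqrt{d\log(n/(\gamma\delta))}$ matches the offline lower bound [PTU24] only up to logarithmic factors.
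- **Time and Space:** The pools may store linearly many points, and the projection locator examines polynomially many filters per step. Can the optimal error be achieved with the efficiency of [C+26]?
- **Deletions:** Our bound on the number of far points uses the fact that points are never removed. We do not know whether the dependence on $n$ is additive in the fully dynamic model of [AACH26].

## A Missing Proofs

### A.1 Proof of Lemma 3

Let $Z_1,Z_2,\dots$ be the sampling coins. Suppose each $a_j\in[0,1]$ is determined before $Z_j$ is drawn. Given the past, $\mathbb E\,e^{a_jZ_j}\le e^{2qa_j}$ and $\mathbb E\,e^{-a_jZ_j}\le e^{-qa_j/2}$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\frac q2\sum_ja_j-u\le\sum_ja_jZ_j\le2q\sum_ja_j+u. \tag{5}$$

Fix $t$, and let $C^*$ be optimal for $X_{\le t}$. For $c\in C^*$, let $n_c$ and $\hat n_c$ be the sizes of its cluster in $X_{\le t}$ and $\hat X_{\le t}$. Apply (5) to the first $t$ steps with $a_j=\mathrm{dist}(x_j,C^*)^p$, and also with the indicator of each union of clusters. Take $a_j=0$ whenever $x_j=\perp$.

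Over all $t$ there are at most $n(2^k+1)$ applications. For some $u=O(k+\ell)$, they all hold with probability $1-\gamma$. We then have
$$\mathrm{cost}_{\hat X_{\le t}}(C^*)\le2\,\mathrm{opt}_t+\frac uq,\qquad\sum_c(\hat n_c-2n_c)^+\le\frac uq,\qquad\sum_c\Big(\frac{n_c}2-\hat n_c\Big)^+\le\frac uq .$$

Let $A$ and $\hat A$ consist of $n_c$ and $\hat n_c$ copies of each $c\in C^*$, respectively. Moving each point to its center gives $X_{\le t}\approx_{\mathrm{opt}_t}A$ and $\hat X_{\le t}\approx_{\mathrm{opt}_t+u/q}\hat A$. The last two inequalities give $A\approx_{u/q}\hat A$. Chaining the three relations proves the lemma. ∎

### A.2 Proof of Lemma 7

**Filters.** The lattice cells around the points of $L(x)$ have side $\rho/\sqrt{d'}$ and lie in a ball of radius $3.5\rho$. Comparing volumes gives $|L(x)|\le2^{O(d')}$. The list can be enumerated in time $2^{O(d')}$, and $h$ can be sampled as its values are needed.

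Fix a step and a level, and condition on the pool, which has at most $n$ points. Choose the constant in $d'$, and then the constant in $M$, large enough. Except with probability $\gamma/(3n(I+1))$, both of the following hold:

- $\Pi$ preserves all distances within the pool up to a factor of two;
- $h$ is injective on the union of the lists $L(x)$ over points $x$ in the pool.

Take a subset of the pool of diameter at most $\rho$, and a point $x_0$ in it. The lattice point closest to $\Pi x_0$ is within $\rho/2+2\rho$ of the image of every point in the subset. It belongs to all their lists, which proves (L1).

Conversely, two pool points in the same filter share a lattice point. Their images are within $6\rho$ of each other, so the points are within $12\rho$. Every group therefore has diameter at most $r/4$.

**Tests and Noise.** The sieve opens at most $n(I+1)M$ centers. It thus performs $2^{O(\ell)}$ tests and draws $2^{O(\ell)}$ noise vectors. The norm of a noise vector has a Gamma distribution with shape $d+1$ for pure DP, and a scaled chi distribution for approximate DP. For large $c_0$, standard tail bounds show that, except with probability $2\gamma/3$, no test misfires and every noise vector has norm at most $\lambda$.

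**Centers.** On this event, every group $G$ has size $g\ge16\lambda/\sqrt r$. Let $\bar x$ be its mean. Write the exact sum in (1) as $(u,g)$ and the noise as $(z,\zeta)$. Since $\|u\|\le g$,
$$\Big\|\frac{u+z}{g+\zeta}-\frac ug\Big\|=\frac{\|z-\zeta u/g\|}{g+\zeta}\le\frac{4\lambda}g\le\frac{\sqrt r}4 .$$

No point is clipped in the first update, so afterwards $\|c-\bar x\|\le\sqrt r/4$. Every point of $G$ is then within $\sqrt r/4+r/4\le\sqrt r$ of $c$. Hence no point is clipped in the second update either, and afterwards $\|c-\bar x\|\le r/4$.

The final $c$ is thus within $r/2$ of every point of $G$. Projection onto $U$ does not increase these distances, which proves (L2).

Finally, since $p\ge1$,
$$\sum_im_ir_i^p=O\Big(\lambda\sum_i\sqrt{r_i}\Big)=O(\lambda\sqrt{r_0}).$$
The bound on $E$ follows from Lemma 6(a) with $\xi=0$. ∎
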